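# Coincidence of metric and Bregman projections in $L^p$ spaces with applications to split feasibility problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods for the split feasibility problem in Banach spaces use both the metric projection and the Bregman projection generated by $\frac1s\|\cdot\|^s$. We find all nonempty closed convex sets for which these two maps agree in a real space $L^p(\mu)$, where $\mu$ is $\sigma$-finite, $1<p,s<\infty$ and $p\neq2$. For $s=p$, they are the sets defined by a pointwise bound away from zero together with polymatroid bounds on the $p$-th powers of the positive and negative parts. The common projection is then conjugate to a Hilbert space projection. For $s\ne p$, which includes Alber's generalized projection, the only such sets in dimension at least two are points, balls centered at the origin and the whole space. For finite $\mu$, we also prove that the Bregman projections generated by $\frac1p\|\cdot\|_p^p$ for two different exponents agree only for boxes.

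**Mathematics Subject Classification.** 41A65, 46E30, 47J25, 52B40.

**Keywords.** Metric projection, Bregman projection, split feasibility problem, polymatroid, duality mapping.

## 1. Introduction

Let $E$ be a uniformly convex and uniformly smooth real Banach space and let $C\subset E$ be nonempty, closed and convex. For $s>1$, let $J_s$ be the derivative of $\frac1s\|\cdot\|^s$. We use the following notation:

- $\Delta_s(x,u)=\frac1s\|u\|^s-\frac1s\|x\|^s-\langle J_sx,u-x\rangle$ is the Bregman distance;
- $\Pi^s_Cx=\operatorname{argmin}_{u\in C}\Delta_s(x,u)$ is the Bregman projection;
- $P_Cx=\operatorname{argmin}_{u\in C}\|x-u\|$ is the metric projection.

The map $\Pi^2_C$ is the generalized projection of Alber [1].

The split feasibility problem (SFP) of Censor and Elfving [3] asks for $x\in C$ with $Ax\in Q$, where $A$ is a bounded linear operator and $Q$ is closed and convex. Schöpfer et al. [13] treated it in Banach spaces by combining $\Pi_C^s$ with $P_Q$. Later, Shehu, Vuong and Cholamjiak [14] proposed an inertial self-adaptive method in $s$-uniformly convex spaces, $s\ge2$. Its target is the Bregman projection of the initial point onto the solution set.

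In the image restoration example of [14], minimum $p$-norm solutions with $1<p\le2$ are sought. The computation, however, is made with $p=s=2$, so that $\Pi_C^2=P_C$ can be evaluated by clipping. This suggests a question.

*For which sets $C\subset L^p$, $p\ne2$, does the identity $\Pi^s_C=P_C$ still hold?*

Two examples are elementary and well known: balls centered at the origin and, when $s=p$, boxes $\{u:a\le u\le b\}$. Khan, Li and Reich [6] studied relations between metric and generalized projections in general Banach spaces. We know of no earlier description of the sets for which they agree.

The closest classification results concern simultaneous minimization in $\mathbb R^n$. Work of Veinott [15], Fujishige [5] and Nagano [9] shows that certain polyhedra defined by submodular functions contain a common minimizer of a whole family of separable convex functions. Building on Kruglyak and Setterqvist [8], Kirisits, Setterqvist and Scherzer obtained the following characterization.

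**Theorem 1.1** ([7, Proposition 2.5]). *A bounded closed convex set $\Omega\subset\mathbb R^n$ is the base polyhedron of a submodular function if and only if, for each $a\in\mathbb R^n$, one point of $\Omega$ minimizes $\sum_i\varphi(x_i-a_i)$ over $\Omega$ for all convex $\varphi:\mathbb R\to\mathbb R$.*

Schoot Uiterkamp [12] proved related characterizations through weighted majorization. These results are finite dimensional, and they assume a common minimizer for an entire class of objectives. Our question supplies only two objectives, and for $s\neq p$ one of them is not separable.

We answer the question for all $1<p,s<\infty$ with $p\neq2$ and all $\sigma$-finite measures. The set $C$ may be unbounded and may have empty interior. For $s=p$, the answer is the polymatroid axiom of Edmonds [4], with the $L^p$ norm in place of the sum of the coordinates (Theorem 3.5). For $s\neq p$ and dimension at least two, only points, centered balls and the whole space remain (Theorem 3.9).

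Section 2 contains the tools, and Sect. 3 proves the two classifications. In Sect. 4 we decide, for finite measures, when the Bregman projection onto a solution set is independent of the exponent. Examples are given in Sect. 5.

## 2. Preliminaries and lemmas

Throughout, $(X,\mu)$ is $\sigma$-finite, $1<p,s<\infty$, $q=p/(p-1)$ and $s'=s/(s-1)$. We write $\|\cdot\|$ for the norm of the real space $L^p=L^p(\mu)$. Relations between functions hold almost everywhere. Put $t^{[a]}=|t|^a\operatorname{sgn}t$ and
$$Jx=x^{[p-1]},\qquad Vx=x^{[p/2]}.$$
Thus $V:L^p\to L^2$ is the Mazur map. The duality mapping $J_sx=\|x\|^{s-p}Jx$, with $J_s0=0$, is a homeomorphism of $L^p$ onto $L^q$. Its inverse is $\xi\mapsto\|\xi\|_q^{s'-q}\xi^{[q-1]}$.

The set $C\subset L^p$ is always nonempty, closed and convex. Its normal cone at $u\in C$ is
$$N(u)=\{\nu\in L^q:\langle\nu,w-u\rangle\le0\ \ \forall w\in C\}.$$
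The map $P_C$ is continuous. For $u\in C$, the first-order conditions read
$$u=P_Cx\iff J(x-u)\in N(u),\qquad u=\Pi_C^sx\iff J_sx-J_su\in N(u).\tag{1}$$
Adding two of these inequalities gives, for $u=\Pi^s_Cx$ and $u'=\Pi^s_Cx'$,
$$\langle J_su-J_su',u-u'\rangle\le\langle J_sx-J_sx',u-u'\rangle.\tag{2}$$

We write $u\preceq x$ if $u$ lies pointwise between $0$ and $x$. The greatest lower bound in this order is
$$u\sqcap x=\min(u_+,x_+)-\min(u_-,x_-),$$
and it lies pointwise between $u$ and $x$. Put
$$C[x]=\{u\in C:u\preceq x\}.$$
Maximality always refers to $\preceq$. Multiplication by a measurable function with values $\pm1$ preserves the norm and the order $\preceq$, and commutes with $J$. We call this a *change of signs*.

**Lemma 2.1.**

(i) *Every element of $C[x]$ lies below a maximal element of $C[x]$.*

(ii) *If $x$ lies pointwise between $P_Cx$ and some $w\in C$, then $x=P_Cx$.*

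*Proof.* (i) Start from the given element $u_1$. Choose $u_{n+1}\succeq u_n$ in $C[x]$ with norm within $1/n$ of the supremum over all such choices. By dominated convergence, $u_n\to u\in C[x]$. If $u\preceq v\in C[x]$, then $\|v\|\le\|u\|+1/n$ for all $n$, so $v=u$.

(ii) With $u=P_Cx$, we have $\|x-u\|^p\le\langle J(x-u),w-u\rangle\le0$. $\square$

**Lemma 2.2.** *Let $u,u'\in L^p$.*

(i) $\|Vu-Vu'\|_2^2\le\frac{p^2}{4(p-1)}\langle Ju-Ju',u-u'\rangle$.

(ii) *If $\|u\|,\|u'\|\in[a,b]\subset(0,\infty)$, then*
$$\langle Ju-Ju',u-u'\rangle\le K\langle J_su-J_su',u-u'\rangle,$$
*where $K$ depends only on $a,b,p,s$.*

*Proof.* For (i), apply the Cauchy–Schwarz inequality to $\int_\beta^\alpha\frac p2|t|^{p/2-1}dt$ and integrate over $X$. For (ii), put $\rho=\|u\|$ and $\rho'=\|u'\|$. Then
$$\begin{aligned}\langle J_su-J_su',u-u'\rangle={}&(\rho^{s-1}-\rho'^{\,s-1})(\rho-\rho')+\rho^{s-p}\big(\rho^{p-1}\rho'-\langle Ju,u'\rangle\big)\\&+\rho'^{\,s-p}\big(\rho'^{\,p-1}\rho-\langle Ju',u\rangle\big).\end{aligned}$$
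Each of the three terms is nonnegative and comparable to the same term with $s=p$. $\square$

## 3. Main results

In this section $p\ne2$. Whenever $\Pi^s_C=P_C$, the common map is denoted by $R$. We first introduce the sets that occur for $s=p$.

*Definition 3.1.* A *signed set* is a measurable function $\sigma:X\to\{-1,0,1\}$, taken modulo null sets. Put
$$I(\sigma,u)=\int(\sigma u)_+^p\,d\mu.$$
A *rank function* is a map $f$ from signed sets to $[0,\infty]$ such that $f(0)=0$, $f(\sigma)\le f(\tau)$ whenever $\sigma\preceq\tau$, and
$$f(\sigma\sqcap\tau)+f(\operatorname{sgn}(\sigma+\tau))\le f(\sigma)+f(\tau)\quad\text{whenever }\sigma\tau\ge0.\tag{3}$$
For $e\in L^p$, define the closed convex set
$$K_p(e,f)=\{u\in L^p:\ e\preceq u,\ \ I(\sigma,u)\le f(\sigma)\text{ for every signed set }\sigma\}.$$

We study normal vectors at $u$ through their ratio to $Ju$. For $u\in C\setminus\{0\}$, let $U=\{u\ne0\}$. Let $\mathbb E$ be integration against the probability measure $\pi=\|u\|^{-p}|u|^p\mu$ on $U$. Extend functions on $U$ by zero and put
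$$\mathcal M(u)=\{m\in L^q(\pi):mJu\in N(u)\},\qquad\Gamma m=m+\frac{s-p}{p-1}\,\mathbb Em .$$
Then $\mathcal M(u)$ is a closed convex cone, and $\Gamma^{-1}m=m+\frac{s'-q}{q-1}\mathbb Em$.

**Lemma 3.2.** *Suppose that $\Pi_C^s=P_C$. Let $u\in C\setminus\{0\}$, $\nu\in N(u)$ and $m=\nu/Ju$ on $U$.*

(i) *If $p>2$, then $\Gamma(m^{[q-1]})\in\mathcal M(u)$.*

(ii) *If $p<2$, then $(\Gamma^{-1}m)^{[p-1]}\in\mathcal M(u)$.*

*Proof.* (i) Put $v=\nu^{[q-1]}$, and let $w=v/u=m^{[q-1]}$ on $U$. By (1), $R(u+tv)=u$ for $t>0$. Hence $J_s(u+tv)-J_su\in N(u)$.

Since $p>2$, dominated convergence gives $t^{-1}(J(u+tv)-Ju)\to(p-1)|u|^{p-2}v$ in $L^q$ as $t\downarrow0$. The derivative of $\|u+tv\|^{s-p}$ at $0$ is $(s-p)\|u\|^{s-p}\mathbb Ew$. Therefore
$$t^{-1}\big(J_s(u+tv)-J_su\big)\to(p-1)\|u\|^{s-p}(\Gamma w)Ju,$$
and this limit belongs to $N(u)$.

(ii) Put $x_t=J_s^{-1}(J_su+t\|u\|^{s-p}\nu)$. By (1), $Rx_t=u$, so $J\big(t^{-1}(x_t-u)\big)\in N(u)$. Now $q>2$, and the computation in (i) applies to $J_s^{-1}$. It gives
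$$t^{-1}(x_t-u)\to(q-1)(\Gamma^{-1}m)u\quad\text{in }L^p.$$
The claim follows from the continuity of $J$. $\square$

**Lemma 3.3.** *Suppose that $\Pi^p_C=P_C$. Let $u=Rx$ and*
$$S_+=\{(x-u)u>0\},\qquad S_-=\{(x-u)u<0\}.$$
*Then $1_{S_+}Ju$ and $-1_{S_-}Ju$ belong to $N(u)$.*

*Proof.* We may assume $u\ne0$. Here $\Gamma$ is the identity. Let $m=J(x-u)/Ju$ on $U$ and $\gamma=\min(p,q)-1\in(0,1)$. Repeated use of Lemma 3.2 gives $m^{[\gamma^n]}\in\mathcal M(u)$ for $n\geq1$. These functions are dominated by $1+|m|$, so their limit $1_{S_+}-1_{S_-}$ belongs to $\mathcal M(u)$.

For $t>0$, the point $y=u+(t1_{S_+}-1_{S_-})u$ satisfies
$$J(y-u)=(t^{p-1}1_{S_+}-1_{S_-})Ju,\qquad Jy-Ju=\big(((1+t)^{p-1}-1)1_{S_+}-1_{S_-}\big)Ju.$$
By (1), the set $\{a>0:a1_{S_+}-1_{S_-}\in\mathcal M(u)\}$ is therefore invariant under
$$F(a)=(1+a^{q-1})^{p-1}-1$$
and under $F^{-1}$. This set contains $1$. Since $p\ne2$, the increasing homeomorphism $F$ of $(0,\infty)$ has no fixed point. Thus the orbit of $1$ tends to $0$ in one direction and to $\infty$ in the other. As $\mathcal M(u)$ is a closed cone, it contains $-1_{S_-}$ and $1_{S_+}$. $\square$

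**Lemma 3.4.** *Suppose that $\Pi^p_C=P_C$ and put $e=R0$. Then:*

(i) *$e\preceq w$ for all $w\in C$.*

(ii) *If $e\preceq x$, then $Rx\preceq x$. If $e\preceq x\preceq w\in C$, then $x\in C$.*

(iii) *$\|w\|\le\|Rx\|$ for all $w\in C[x]$.*

(iv) *If $u\in C$, $\nu\in N(u)$, $\nu u\ge0$ and $\sigma=\operatorname{sgn}\nu$, then $I(\sigma,w)\le I(\sigma,u)$ for all $w\in C$.*

*Proof.* Let $u=Rx$. Testing $-1_{S_-}Ju\in N(u)$ at $e$ and using Hölder's inequality, we get
$$\|1_{S_-}u\|\le\|1_{S_-}e\|.\tag{4}$$
Outside $S_-$ we have $u\preceq x$.

If $x\preceq e$, these two facts give $\|u\|\le\|e\|$. Hence $u=e$, since $e$ is the unique element of least norm in $C$. Apply this to $x=w\sqcap e$ with $w\in C$. Lemma 2.1(ii) gives $w\sqcap e=e$, which proves (i).

For any $x$, (i) and (4) now give $u=e$ on $S_-$. If $e\preceq x$, it follows that $u\preceq x$ and that $S_-$ is null. If also $x\preceq w\in C$, then $x=u$ by Lemma 2.1(ii). This proves (ii).

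Next let $e\preceq x'\preceq x$, $u=Rx$ and $u'=Rx'$. Outside $S_+$, either $u=0$ or $u=x\succeq u'$. In both cases $Ju\cdot(u'-u)\le0$. Together with Lemma 3.3, this gives $\langle Ju,u'-u\rangle\le0$. By convexity and (2),
$$\tfrac1p(\|u'\|^p-\|u\|^p)\le\langle Ju',u'-u\rangle\le\langle Ju-Ju',u-u'\rangle\le\langle Jx-Jx',u-u'\rangle.\tag{5}$$
Given $w\in C[x]$, define $x_k$ by $Jx_k=Jw+\frac kn(Jx-Jw)$ for $0\le k\le n$. Then $e\preceq w=x_0\preceq\dots\preceq x_n=x$. Summing (5) over consecutive pairs yields
$$\tfrac1p(\|w\|^p-\|Rx\|^p)\le\tfrac1n\langle Jx-Jw,Rx-w\rangle.$$
Letting $n\to\infty$ proves (iii).

For (iv), let $u^*$ equal $u$ on $\{\sigma\ne0\}$ and $e$ elsewhere. Then $u^*\in C$ by (ii). Also $\nu\in N(u^*)$, because $\langle\nu,u^*\rangle=\langle\nu,u\rangle$. For $t>0$, the point $x_t=u^*+t\nu^{[q-1]}$ satisfies $e\preceq x_t$ and $Rx_t=u^*$.

For $w\in C$, the function $w\sqcap x_t$ lies in $C[x_t]$ and equals $e$ on $\{\sigma=0\}$. By (iii),
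$$\int_{\{\sigma\ne0\}}|w\sqcap x_t|^p\le\int_{\{\sigma\ne0\}}|u|^p=I(\sigma,u).$$
As $t\to\infty$, the left side increases to $I(\sigma,w)$. $\square$

**Theorem 3.5.** *Let $1<p<\infty$, $p\ne2$, and let $C\subset L^p$ be nonempty, closed and convex. The following are equivalent.*

(a) *$\Pi^p_C=P_C$.*

(b) *$C$ has a least element $e$ for $\preceq$, and $e\preceq v\preceq u\in C$ implies $v\in C$. Moreover, for each $x\in L^p$, all maximal elements of $C[x]$ have the same norm.*

(c) *$C=K_p(e,f)$ for some $e\in L^p$ and some rank function $f$.*

*Proof.* By Lemma 2.1(i), the last condition in (b) means that each maximal element of $C[x]$ has the largest norm in $C[x]$.

**(a)⇒(b).** By Lemma 3.4, only that last condition needs proof. Let $w$ be maximal in $C[x]$. After a change of signs, $0\le e\le w\le x$. For $\varepsilon>0$, let $u_\varepsilon$ be the unique minimizer over $C$ of
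$$\varepsilon\|x-u\|^p+\|(w-u)_+\|^p.$$
Replacing $u$ by $u\sqcap x\in C$ increases neither term, so $u_\varepsilon\in C[x]$. The first-order condition is
$$\varepsilon(x-u_\varepsilon)^{p-1}+(w-u_\varepsilon)_+^{p-1}\in N(u_\varepsilon).$$
The sign of this normal vector is $1_{\{u_\varepsilon<x\}}$. Let $v\in C[x]$. Using Lemma 3.4(iv) on $\{u_\varepsilon<x\}$, and $v\le x=u_\varepsilon$ elsewhere, we obtain
$$\|v\|\le\|u_\varepsilon\|.\tag{6}$$

Comparison with $u=w$ shows that $(w-u_\varepsilon)_+\to0$ in norm as $\varepsilon\downarrow0$. Every weak cluster point of $u_\varepsilon$ thus lies in $C[x]$ and dominates $w$, so it equals $w$. Consequently $(u_\varepsilon-w)_+\rightharpoonup0$, and
$$\|(u_\varepsilon-w)_+\|^p\le\langle Jx,(u_\varepsilon-w)_+\rangle\to0.$$
Hence $u_\varepsilon\to w$ in norm, and (6) gives $\|v\|\le\|w\|$.

**(a)⇒(c).** Put $f(\sigma)=\sup_{u\in C}I(\sigma,u)$. Then $C\subset K_p(e,f)$. Suppose that $e\preceq x$ and $x\notin C$, and let $\sigma=\operatorname{sgn}(x-Rx)$. Lemma 3.4(ii) and (iv) give
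$$f(\sigma)=I(\sigma,Rx)<I(\sigma,x).$$
Thus $C=K_p(e,f)$. Clearly $f$ is monotone and $f(0)=0$.

To prove (3), delete from $\sigma$ and $\tau$ the set where $(\sigma+\tau)e<0$. This changes none of the four values in (3). After a change of signs we have $\sigma=1_B$, $\tau=1_{B'}$ and $e\ge0$. Put $D_1=B\cap B'$ and $D_2=B\cup B'$.

Given $w_1,w_2\in C$, let $x_i$ equal $\max(|w_1|,|w_2|)$ on $D_i$ and $e$ elsewhere. Then $e\preceq x_1\preceq x_2$. Choose maximal elements $u_i\in C[x_i]$ with $u_1\preceq u_2$. Both $u_i$ and $w_i\sqcap x_i\in C[x_i]$ equal $e$ outside $D_i$. Hence (b) gives
$$I(1_{D_i},w_i)\le I(1_{D_i},u_i)\le I(1_{D_i},u_2).$$
Adding these inequalities, we get
$$I(1_{D_1},w_1)+I(1_{D_2},w_2)\le I(1_B,u_2)+I(1_{B'},u_2)\le f(\sigma)+f(\tau).$$
Taking suprema proves (3).

**(c)⇒(b).** The first two assertions follow from Definition 3.1. Let $u$ be maximal in $C[x]$, and change signs so that $x\ge0$. Since $f$ is monotone, a nonnegative function need only be tested against the signed sets $1_B$. Put $h=x^p-u^p$ and
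$$g(B)=f(1_B)-\int_Bu^p,\qquad G(D)=\inf_B\Big(g(B)+\int_{D\setminus B}h\Big).$$
The function $g$ is nonnegative and submodular. So is $G$, because
$$1_{(D\cup D')\setminus(B\cup B')}+1_{(D\cap D')\setminus(B\cap B')}\le1_{D\setminus B}+1_{D'\setminus B'}.$$
Also $G(\emptyset)=0$, $G\le g$, and $0\le G(D')-G(D)\le\int_{D'\setminus D}h$ whenever $D\subset D'$.

For a finite measurable partition $B_1,\dots,B_n$ of $X$, choose $\theta:X\to[0,1]$, constant on each cell, with
$$\int_{B_i}\theta h=G(B_1\cup\dots\cup B_i)-G(B_1\cup\dots\cup B_{i-1}).$$
If $B_i\subset D$, submodularity shows that this increment does not decrease when both unions are intersected with $D$. Summing, we obtain
$$\int_X\theta h=G(X),\qquad\int_D\theta h\le G(D)\tag{7}$$
for every union $D$ of cells. By weak* compactness of $\{0\le\theta\le1\}$ in $L^\infty$, one $\theta$ satisfies (7) for all measurable $D$.

Then $(u^p+\theta h)^{1/p}\in C[x]$, so maximality forces $G(X)=0$. For $w\in C[x]$ and any $B$,
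$$\|w\|^p\le f(1_B)+\int_{X\setminus B}x^p=\|u\|^p+g(B)+\int_{X\setminus B}h.$$
Taking the infimum over $B$ gives $\|w\|\le\|u\|$.

**(b)⇒(a).** Given $x$, let $\tilde x$ equal $x$ at the points where $e\preceq x$, and $e$ elsewhere. For $u\in C$, the function $u\sqcap\tilde x$ belongs to $C$ and lies pointwise between $u$ and $x$. The integrands of $\|x-u\|^p$ and $\Delta_p(x,u)$ decrease as $u$ moves towards $x$. Hence both projections of $x$ lie in $C[\tilde x]$.

Elements of $C[\tilde x]$ equal $e$ wherever $\tilde x\neq x$. So replacing $x$ by $\tilde x$ changes both objectives on this set by constants. After a change of signs we may therefore assume $0\le e\le x$.

For $0\le b\le a$, differentiation in $b$ verifies that
$$\begin{aligned}\tfrac1p(a-b)^p&=\tfrac1pa^p-\tfrac1q\int_0^1\min(b,ca)^p\,c^{-p}(1-c)^{p-2}\,dc,\\ \tfrac1pb^p-a^{p-1}b&=-\tfrac1q\int_0^1\min(b,ca)^p\,c^{-p}\,dc.\end{aligned}$$
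Put $H_u(c)=\|\min(u,cx)\|^p$. Then $P_Cx$ and $\Pi^p_Cx$ are the maximizers over $C[x]$ of, respectively,
$$\int_0^1H_u(c)\,c^{-p}(1-c)^{p-2}\,dc\qquad\text{and}\qquad\int_0^1H_u(c)\,c^{-p}\,dc.\tag{8}$$

Let $H=\sup_{u\in C[x]}H_u$. Given $0<c_1<\dots<c_n<1$, put $x_i=\max(e,c_ix)$. Choose $u_1\preceq\dots\preceq u_n$ with $u_i$ maximal in $C[x_i]$. For $w\in C[x]$ we have $\min(w,x_i)\in C[x_i]$, so
$$\|\min(w,x_i)\|\le\|u_i\|\le\|\min(u_n,x_i)\|.$$
The difference $\|\min(w,x_i)\|^p-H_w(c_i)$ equals $\int(e^p-c_i^px^p)_+$, which does not depend on $w$. Hence $H_{u_n}(c_i)=H(c_i)$ for all $i$.

The functions $H_u$ have the common Lipschitz constant $p\|x\|^p$ on $[0,1]$, and $H_u(c)\le c^p\|x\|^p$. Refining the grid and using dominated convergence, we see that the maximum of the first integral in (8) equals the same integral of $H$. Thus $u=P_Cx$ satisfies $H_u=H$. It therefore maximizes the second integral as well. $\square$

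**Corollary 3.6.** *Under the equivalent conditions of Theorem 3.5, the set $V(C)$ is closed and convex in $L^2$, and*
$$\Pi_C^p=P_C=V^{-1}\circ P_{V(C)}\circ V,$$
*where $P_{V(C)}$ is the metric projection in $L^2$.*

*Proof.* We have $V(K_p(e,f))=K_2(Ve,f)$. The proofs of (c)⇒(b)⇒(a) also work for the exponent $2$. They identify the projection of $x$ as the unique $u\in C[\tilde x]$ that maximizes $\|u\sqcap c\tilde x\|$ for every $c\in(0,1)$. This description is preserved by $V$, since $V$ preserves $\preceq$ and
$$\|Vu\sqcap c^{p/2}V\tilde x\|_2^2=\|u\sqcap c\tilde x\|^p.\qquad\square$$

We turn to $s\neq p$. Now $\Gamma$ mixes each function with its mean, and this makes the normal cones much more rigid.

**Lemma 3.7.** *Suppose that $s\ne p$ and $\Pi^s_C=P_C$. Let $x\notin C$ and $u=Rx\ne0$. Then the constant function $1$ on $U$ is a difference of two bounded elements of $\mathcal M(u)$.*

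*Proof.* Some normal vector at $u$ is nonzero on $U$. Indeed, suppose that $J(x-u)$ vanishes on $U$. Then $\|x\|>\|u\|$, so $J_sx-J_su$ is a nonzero multiple of $Ju$ on $U$. Lemma 3.2 therefore gives $\mathcal M(u)\ne\{0\}$.

Let $\gamma=\min(p,q)-1$. Put
$$(\mathcal D,\Lambda)=(\mathcal M(u),\Gamma)\ \text{ if }p>2,\qquad(\mathcal D,\Lambda)=(\Gamma^{-1}\mathcal M(u),\Gamma^{-1})\ \text{ if }p<2.$$
In both cases $\Lambda d=d+\lambda\mathbb Ed$ with $\lambda>-1$ and $\lambda\neq0$. In particular, $\Lambda$ and $\Lambda^{-1}$ are bounded and positive definite on $L^2(\pi)$. By Lemma 3.2, the map $\Phi d=\Lambda(d^{[\gamma]})$ sends the closed convex cone $\mathcal D$ into itself.

*Step 1: $\mathcal D$ contains a nonzero function with at most three values.* The map $\Phi$ sends $L^r(\pi)$ into $L^{r/\gamma}(\pi)$ for $r\geq1$. Hence there is a nonzero $d_0\in\mathcal D\cap L^2(\pi)$. Define
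$$\mathcal E(d)=\tfrac12\mathbb E(d\,\Lambda^{-1}d)-\tfrac1{1+\gamma}\mathbb E|d|^{1+\gamma}.$$
Scale $d_0$ so that $\mathcal E(d_0)<0$, and put $d_{n+1}=\Phi d_n=d_n^{[\gamma]}+c_n$.

Since $\mathbb E|d_{n+1}|\le(1+|\lambda|)(\mathbb E|d_n|)^\gamma$, the constants $c_n$ are bounded. By induction, $d_n=\phi_n(d_0)$, where $\phi_n$ is nondecreasing and $|\phi_n(t)|\le\max(|t|,K)$ for a fixed $K$. Helly's selection theorem and dominated convergence give a subsequence converging in both $L^2(\pi)$ and $L^q(\pi)$ to some $d\in\mathcal D$.

Let $\delta_n=d_{n+1}-d_n$. The identity $\Lambda^{-1}d_{n+1}=d_n^{[\gamma]}$ and the convexity of $|t|^{1+\gamma}$ give
$$\mathcal E(d_{n+1})\le\mathcal E(d_n)-\tfrac12\mathbb E(\delta_n\Lambda^{-1}\delta_n).$$
So $\delta_n\to0$ in $L^2(\pi)$, whence $\Phi d=d$. Also $\mathcal E(d)<0$, so $d\ne0$. Now $d-d^{[\gamma]}$ is constant, and the line splits into three intervals on which $t-t^{[\gamma]}$ is strictly monotone. Thus $d$ has at most three values.

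Call the non-null level sets of $d$ *cells*. Let $Z$ be the space of functions constant on each cell, and let $W=\operatorname{span}(\mathcal D\cap Z)$. The operator $\Gamma$ preserves $Z$ and the constants. Since $\mathcal D\cap Z$ is a convex cone, it suffices to prove $1\in W$. Suppose that $1\notin W$. Then $\dim W$ is $1$ or $2$.

*Step 2: $\dim W\ne2$.* Suppose that $\dim W=2$. Choose $m$ in the relative interior of $\mathcal D\cap Z$, nonzero on every cell where some element of $W$ is nonzero. Choose $\eta\in W$ independent of $m$, and put $\zeta=\eta/m$ on the support of $m$. For small $|t|$,
$$m^{[\gamma]}(1+t\zeta)^\gamma=(m+t\eta)^{[\gamma]}\in\Lambda^{-1}W.$$
Differentiating at $t=0$ gives $m^{[\gamma]}\zeta^j\in\Lambda^{-1}W$ for $j=0,1,2$. These three functions are linearly dependent, so the nonconstant function $\zeta$ has exactly two values.

One of these values is taken on a single cell $B$. Let $c$ be the other. Then $\eta-cm\in W$ and $m^{[\gamma]}(\zeta-c)\in\Lambda^{-1}W$ are nonzero multiples of $1_B$. Thus $W$ contains both $1_B$ and $\Lambda1_B=1_B+\lambda\pi(B)$. This gives $1\in W$, a contradiction.

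*Step 3: $\dim W\ne1$.* Suppose that $\dim W=1$. Then $\mathcal M(u)\cap Z$ spans the line through a nonconstant $m\in\mathcal M(u)$. Put $w=m^{[q-1]}$. By (1), $R((1+tw)u)=u$ for $t>0$. Applying the second condition in (1), we find numbers $b(t)$ with
$$a(t)(1+tw)^{[p-1]}-1=b(t)w^{[p-1]},\qquad a(t)=(\mathbb E|1+tw|^p)^{(s-p)/p}.$$
If $w$ vanished on a cell, we would have $a\equiv1$, which fails as $t\to\infty$. So we may put $z=1/w$. Dividing by $w^{[p-1]}$, we see that for any two values $z_1<z_2$ of $z$ and all large $t$,
$$a(t)\big((z_2+t)^{p-1}-(z_1+t)^{p-1}\big)=z_2^{[p-1]}-z_1^{[p-1]}.\tag{9}$$
The left side has exact order $t^{s-2}$, so $s=2$.

Let $Y$ have the distribution of $z$ under the probability measure proportional to $|w|^p\pi$. Let $Y'$ be uniform on $[z_1,z_2]$, and write $\mathsf E$ for their expectations. With $s=2$, (9) says that
$$(\mathsf E(Y+t)^p)^{1/p}\quad\text{and}\quad(\mathsf E(Y'+t)^{p-2})^{1/(p-2)}$$
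have a constant ratio. Letting $t\to\infty$ shows that this ratio is $1$. For a bounded random variable $\xi$ and $r\ne0$,
$$(\mathsf E(\xi+t)^r)^{1/r}=t+\mathsf E\xi+\frac{(r-1)\operatorname{Var}\xi}{2t}+O(t^{-2}).$$
Hence $\mathsf EY=(z_1+z_2)/2$ for every pair of distinct values of $z$. So $Y$ has exactly two values, each of probability $\frac12$. Comparing the next coefficients gives $(p-1)/4=(p-3)/12$, that is, $p=0$. This contradiction completes the proof. $\square$

**Lemma 3.8.** *Suppose that $s\neq p$ and $\Pi_C^s=P_C$. Then $x\mapsto\|Rx\|$ is constant on each connected subset of $L^p\setminus C$.*

*Proof.* By continuity, it suffices to prove local constancy on the open set $O=\{x\notin C:Rx\ne0\}$. Since $J_s$ is a homeomorphism, we need only consider curves
$$x_t=J_s^{-1}(J_sx_0+t\xi),\qquad0\le t\le1,$$
that lie in $O$. Put $g(t)=\langle\xi,Rx_t\rangle$. By (2), the continuous function $g$ is nondecreasing.

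Use $\tau=t+g(t)$ as the parameter, and write $u_\tau=Rx_t$. Since $(t-t')(g(t)-g(t'))\le(\tau-\tau')^2$, inequality (2) and Lemma 2.2(ii) give
$$\langle Ju_{\tau'}-Ju_\tau,u_{\tau'}-u_\tau\rangle\le K(\tau'-\tau)^2.\tag{10}$$
By Lemma 2.2(i), the curve $Vu_\tau$ is Lipschitz in $L^2$, hence differentiable almost everywhere. Therefore $y_\tau=|u_\tau|^p=(Vu_\tau)^2$ is Lipschitz in $L^1$. At each interior point where $Vu_\tau$ is differentiable, $\dot y_\tau$ exists in $L^1$ and vanishes on $\{u_\tau=0\}$.

Fix such a point and a bounded $m\in\mathcal M(u_\tau)$. Convexity gives the pointwise estimate
$$0\le y_{\tau'}-y_\tau-pJu_\tau\cdot(u_{\tau'}-u_\tau)\le p(Ju_{\tau'}-Ju_\tau)(u_{\tau'}-u_\tau).$$
Using $mJu_\tau\in N(u_\tau)$ and (10), we get
$$\int m(y_{\tau'}-y_\tau)\,d\mu\le pK\|m\|_\infty(\tau'-\tau)^2.$$
Letting $\tau'\to\tau$ from both sides gives $\int m\dot y_\tau\,d\mu=0$. By Lemma 3.7, $\int\dot y_\tau\,d\mu=0$. Thus the Lipschitz function $\tau\mapsto\|u_\tau\|^p$ is constant. $\square$

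**Theorem 3.9.** *Let $1<p,s<\infty$ with $p\ne2$ and $s\ne p$, and suppose that $\dim L^p\ge2$. A nonempty closed convex set $C\subset L^p$ satisfies $\Pi_C^s=P_C$ if and only if it is a single point, a closed ball centered at the origin, or $L^p$ itself.*

*Proof.* Points and $L^p$ clearly have the property. For the ball of radius $\rho>0$ and $\|x\|>\rho$, put $u=\rho x/\|x\|$. Both vectors in (1) are positive multiples of $Ju\in N(u)$, so both projections equal $u$.

Conversely, let $\Pi^s_C=P_C$ and $C\neq L^p$. The complement of $C$ is a union of open half-spaces. Suppose that their boundaries are all parallel to one subspace $Y$ of codimension one. Then $R(x+y)=Rx+y$ for $y\in Y$. Since $Y\neq\{0\}$, this contradicts Lemma 3.8 on $x+Y$ for any $x\notin C$.

So two of the half-spaces have nonparallel boundaries. They meet each other, and every other half-space meets one of them. Thus $L^p\setminus C$ is connected, and $\|Rx\|$ has a constant value $\rho$ there. By continuity, $\|u\|=\rho$ on the boundary of $C$.

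Each of the connected sets $\{\|x\|<\rho\}$ and $\{\|x\|>\rho\}$ is therefore contained in $C$ or disjoint from $C$. The second is disjoint from $C$, since its convex hull is $L^p$. If the first is contained in $C$, then $C$ is the ball. Otherwise $C$ lies on a sphere, and strict convexity makes it a point. $\square$

*Remark 3.10.* (i) For compact subsets of $\mathbb R^n_+$ with $e=0$, the substitution $y=u^p$ turns (b)⇔(c) in Theorem 3.5 into Edmonds' theorem [4]. The construction leading to (7) is his greedy construction. In that setting, (c)⇒(a) follows from the simultaneous optimality of Fujishige's lexicographically optimal base [5, 9]. The main new implication is that the single identity (a) forces this structure.

(ii) Finite dimensional sets of the form $\{u:\sum_{i\in B}|u_i|^p\le f(B)\ \forall B\}$ appear in the work of Obozinski and Bach [10] as dual balls of structured sparsity norms.

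(iii) The iteration of signed powers in Lemma 3.3 is in the spirit of Andô [2]. The descent inequality in Lemma 3.7 is the standard one for differences of convex functions [11]. The change of parameter in Lemma 3.8 is Minty's parametrization of a monotone graph.

## 4. Application

The limit identified in [14, Theorem 3.6] is the Bregman projection of the initial point onto the solution set $\Omega$ of the SFP. We now determine when this projection is unaffected by a change of Lebesgue exponent. A *box* is a set $\{u:a\le u\le b\}$ with measurable bounds $a,b:X\to[-\infty,\infty]$.

**Theorem 4.1.** *Let $\mu$ be finite, let $1<p<r<\infty$, and let $\Omega\subset L^r$ be nonempty, closed and convex. Let $D_p$ and $D_r$ be the Bregman distances generated by $\frac1p\|\cdot\|_p^p$ and $\frac1r\|\cdot\|_r^r$. Then $D_p(x,\cdot)$ and $D_r(x,\cdot)$ have a common minimizer on $\Omega$ for every $x\in L^r$ if and only if $\Omega$ is a box.*

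*Proof.* On a box, $\max\{a,\min\{x,b\}\}$ minimizes both integrands pointwise.

Conversely, let $Rx$ be the common minimizer, let $N(u)\subset(L^r)^*$ be the normal cone of $\Omega$, and put $\gamma=(p-1)/(r-1)$. For $\nu\in N(u)$ and $t>0$, the point $x$ with $x^{[r-1]}=u^{[r-1]}+t\nu$ has $Rx=u$. Hence
$$(u^{[r-1]}+t\nu)^{[\gamma]}-u^{[p-1]}\in N(u).\tag{11}$$
Dividing by $t^\gamma$ and letting $t\to\infty$ gives $\nu^{[\gamma]}\in N(u)$. Iteration gives $\operatorname{sgn}\nu\in N(u)$. In particular,
$$\operatorname{sgn}(x-Rx)\in N(Rx)\quad\text{for all }x,\tag{12}$$
so $Rx$ is also a nearest point to $x$ in the $L^1$ norm.

We claim that if a signed set $\sigma$ belongs to $N(u)\cap N(u')$, then $u=u'$ on $\{\sigma\ne0\}$. Put $h=u'-u$ and $u_\theta=u+\theta h$ for $0<\theta<1$. Then $\sigma\in N(u_\theta)$, and every element of $N(u_\theta)$ annihilates $h$. By (11), so does
$$(u_\theta^{[r-1]}+t\sigma)^{[\gamma]}-t^\gamma\sigma-u_\theta^{[p-1]}.$$
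This function is bounded in modulus by $3|u_\theta|^{p-1}$ and tends to $-|\sigma|u_\theta^{[p-1]}$ as $t\to\infty$. Therefore
$$\int_{\{\sigma\ne0\}}(u+\theta h)^{[p-1]}h=0\qquad(0<\theta<1).$$
The left side is strictly increasing in $\theta$ unless $h=0$ on $\{\sigma\neq0\}$. This proves the claim.

Now let $\sigma\in N(u)$ be a signed set and let $w\in\Omega$. Put $x=u+\sigma(\sigma w-\sigma u)_+$ and $u'=Rx$. Then
$$\|x-u'\|_1\le\|x-u\|_1=\langle\sigma,x-u\rangle\le\langle\sigma,x-u'\rangle\le\|x-u'\|_1.$$
Equality holds throughout. Hence $\sigma\in N(u')$, and $u'=x=u$ on $\{\sigma=0\}$. The claim gives $u'=u$. Testing (12) at $w$ now gives $\int(\sigma w-\sigma u)_+\le0$. Thus
$$\sigma w\le\sigma u\quad\text{for all }w\in\Omega.\tag{13}$$

Let $a$ and $b$ be the essential infimum and supremum of the family $\Omega$. Suppose that $x\in L^r$ and $a\le x\le b$, and put $u=Rx$. By (12) and (13), $b=u$ on $\{x>u\}$ and $a=u$ on $\{x<u\}$. Both sets are therefore null, and $x\in\Omega$. $\square$

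## 5. Examples

In all three examples, $p\neq2$.

**Example 1: the sign cone of the restoration problem.** The set $C$ in [14, Sect. 5] consists of the functions that are nonpositive on $[0,\frac14]$ and nonnegative on $[\frac14,1]$. It is a box, so clipping computes $\Pi_C^p$. When $1<p<2$, however, the assumption $s\ge2$ of [14] forces $s\ne p$. In that case (1) gives
$$\Pi^s_Cx=\Big(\frac{\|x\|}{\|P_Cx\|}\Big)^{(s-p)/(s-1)}P_Cx\qquad\text{whenever }P_Cx\ne0.$$
By Theorem 3.9, the two projections differ in this range for every constraint set other than a point, a centered ball or the whole space.

**Example 2: energy constraints.** Let $b:[0,1]\to[0,\infty)$ be continuous and nondecreasing, and let
$$C=\Big\{u\in L^p[0,1]:\int_0^t|u|^p\le b(t)\ \text{ for all }t\Big\}.$$
For $\sigma\ne0$, let $f(\sigma)$ be the value of $b$ at the essential supremum of $\{\sigma\ne0\}$, and let $f(0)=0$. This is a rank function, and $C=K_p(0,f)$. Hence $\Pi^p_C=P_C$, and Corollary 3.6 reduces both maps to one projection in $L^2$.

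Overlapping constraints can destroy the identity. Consider
$$C=\{u\in\ell_p^3:\ |u_1|^p+|u_2|^p\le1,\ \ |u_2|^p+|u_3|^p\le1\}.$$
The points $(0,1,0)$ and $(1,0,1)$ are maximal in $C[(1,1,1)]$ and have different norms. Thus $\Pi^p_C\ne P_C$.

**Example 3: collocation hyperplanes.** The Fredholm equation in [14, Sect. 4] leads to hyperplanes $C=\{u\in L^p[\alpha,\beta]:\langle a,u\rangle=b\}$ with $a\ne0$. Theorem 3.9 rules out $\Pi_C^s=P_C$ for $s\ne p$.

For $s=p$, Theorem 3.5(b) would give $e+1_B(u-e)\in C$ for every $u\in C$ and every measurable $B$. Then every element of $\ker a$ would vanish on $\{a\ne0\}$. This is impossible, because $L^p(\{a\neq0\})$ is infinite dimensional. So the two projections differ for every $s>1$.

## 6. Conclusion and final remarks

For closed convex sets in real $L^p$ spaces over $\sigma$-finite measures, with $1<p<\infty$ and $p\ne2$, we have determined when the Bregman projection generated by a power of the norm equals the metric projection. The power $s=p$ admits the polymatroid sets of Definition 3.1. In dimension at least two, every other power admits only points, centered balls and the whole space.

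The proofs use the pointwise form of the duality mapping and the convexity of $C$. They do not cover general Banach spaces, generators that are not powers of the norm, or nonconvex sets. Theorem 4.1 is proved only for finite measures.
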